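\documentclass[reqno]{amsart}
\usepackage{amssymb,mathtools}
\usepackage{hyperref}

\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\D{{\mathbb D}}
\def\cA{{\mathcal A}}
\def\cB{{\mathcal B}}
\def\cE{{\mathcal E}}
\def\cM{{\mathcal M}}
\def\cN{{\mathcal N}}
\def\cO{{\mathcal O}}
\def\cS{{\mathcal S}}
\def\ReLU{{\rm ReLU}}
\def\eps{\varepsilon}
\def\reach{\rightsquigarrow}
\def\both{\leftrightsquigarrow}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Truncation maps and minimal width]
{Geometry of truncation maps and independence of the minimal width from the activation function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the least width at which deep feedforward networks approximate all continuous maps from $\R^n$ to $\R^m$, uniformly on compact sets. We prove that for all $n$ and $m$, this width is the same for every continuous, monotone, non-affine, piecewise $C^3$ activation function, including ReLU, leaky ReLU, sigmoid and $\tanh$. It equals a topological quantity $w(n,m)$ introduced by Hwang, whose bounds left a gap of one neuron for ReLU, and of two neurons for general activations. More strongly, at every width $d\geq n+2$, all of these activations approximate exactly the same functions; this fails at $d=n+1$. The main step is a construction with the truncation maps of Chen and Mu\~noz Ewald. Although each of them collapses an open set, their compositions approximate every isotopy of a compact submanifold of codimension at least two that has a nowhere vanishing normal field. As special cases, the minimal width of ReLU networks is $m$ for $m\geq 2n+1$, and that of scalar valued $\tanh$ networks is $n+1$.
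\end{abstract}

\maketitle

\section{Introduction}

A feedforward network that is too narrow cannot approximate all continuous functions, however deep it is. For an activation function $\sigma$, let $w_\sigma(n,m)$ be the least width that suffices for uniform approximation of continuous maps $\R^n\to\R^m$ on compact sets. This number is unknown for most pairs $(n,m)$, see \cite{CW26}, and the available bounds change from one activation function to the next.

For the leaky ReLU, the problem is one of topology. A generic layer of width $d$ is a homeomorphism of $\R^d$, and compositions of such layers approximate every diffeomorphism. Hwang \cite{Hwa25} deduced that the minimal width is the least dimension $d=w(n,m)$ for which projections to $\R^m$ of embeddings of an $n$-dimensional cube in $\R^d$ are dense. For other increasing, non-affine activations satisfying a mild regularity condition, he obtained
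\begin{equation}\label{eq-hwang}
 w(n,m)\leq w_\sigma(n,m)\leq w(n,m)+\alpha(\sigma)\,,
\end{equation}
where $\alpha(\ReLU)=1$, and $\alpha(\sigma)=2$ in general. This leaves open whether the additional neurons are ever needed. A related question, raised in \cite{LDJC23}, is how narrow ReLU networks differ from narrow leaky ReLU networks.

There is a good reason to expect a difference. Chen and Mu\~noz Ewald \cite{CE23} describe a ReLU layer through its \emph{truncation map}
\begin{equation}\label{eq-trunc}
 \tau_{W,b}(q)=W^{-1}\big((Wq+b)_+-b\big)\,,\qquad W\in GL(d)\,,\; b\in\R^d\,,
\end{equation}
and they use large biases to shield selected coordinates from the activation. The map \eqref{eq-trunc} fixes a convex cone, and flattens everything else onto the boundary of the cone. Thus a point deep inside the convex hull of the data cannot be moved without flattening all data in some half-space. Points that have been merged in this way are never separated again.

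We show that this costs no width. In Theorem \ref{thm-isotopy}, we prove that compositions of truncation maps approximate any isotopy of a compact submanifold of codimension at least two with a nowhere vanishing normal field. In Theorem \ref{thm-one}, we prove that every continuous, non-affine, piecewise $C^3$ activation approximates ReLU with networks of width one. In Theorem \ref{thm-width}, we combine the two results and obtain
\begin{equation}
 w_\sigma(n,m)=w(n,m)\qquad\text{for all } n,m\geq1
\end{equation}
whenever such an activation is monotone. At any fixed width $d\geq n+2$, even the set of approximable functions is independent of $\sigma$. In Theorem \ref{thm-sharp}, we show that the threshold $n+2$ cannot be lowered, for any $n$.

Our results have the following limits. They give no useful bounds on the depth, and they do not evaluate $w(n,m)$ in general. Our regularity assumption is stronger than the one in \cite{KL20,Hwa25}, although it covers the standard activations. For non-monotone $\sigma$, we only obtain $w_\sigma(n,m)\leq w(n,m)$.

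\subsection{Related work}
Hanin and Sellke \cite{HS17} proved $n+1\leq w_\ReLU(n,m)\leq n+m$, and Johnson \cite{Joh19} extended the lower bound to a large class of monotone activations. For continuous activations that have a continuous nonzero derivative at some point, Kidger and Lyons \cite{KL20} proved the upper bound $n+m+1$ in the non-polynomial case, and $n+m+2$ for non-affine polynomials. Park, Yun, Lee and Shin \cite{PYLS21} found $w_\ReLU(1,2)=3$, and Kim, Min and Park \cite{KMP24} showed that
\begin{equation}\label{eq-kmp}
 w_\ReLU(n,m)\geq m+1\qquad\text{if } n<m\leq 2n\,.
\end{equation}

The work closest to ours is \cite{Hwa25}. Besides \eqref{eq-hwang}, it contains the bound $w(n,m)\leq\max\{2n+1,m\}$ and the value $w(2,2)=4$. The upper bound $\max\{2n+1,m\}$ on the minimal width was extended from leaky ReLU to ELU and SELU in \cite{YZZ25}. Recently, Chu and Weinkove \cite{CW26} proved that
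\begin{equation}\label{eq-cw}
 w_\ReLU(n,m)=n+m\qquad\text{if } n\in\{2,3,4,7,8\}\,,\; m\leq n\,.
\end{equation}
Obstructions from linking numbers are studied in \cite{RL26}.

Approximation in $L^p$ is better understood \cite{PYLS21,KMP24}. In particular, \cite{SKHP25} treats many activations at once by approximating a step function at width one. Those constructions give up control on a set of small measure, which the uniform norm does not permit.

\subsection{Related work on truncation maps}
The map \eqref{eq-trunc} is used in \cite{CE23} to study the cost of shallow networks, and in \cite{CE25,Ewa25} to build explicit classifiers. A similar conjugation of ReLU layers appears in the lower bound of \cite{PYLS21}, whose argument we adapt in Theorem \ref{thm-sharp}.

\begin{remark}
Several further ideas are borrowed. The vector field in Lemma \ref{lem-chart} is modeled on the proof of the compression theorem of Rourke and Sanderson \cite{RS01}. Working through overlapping sheets from the top down recalls the sunny collapses of Zeeman \cite{Zee63}. Splitting an isotopy into local moves is standard, and was used for invertible networks in \cite{TIT+20}. Narrow networks are treated as discretizations of flows in \cite{DLJC22,LDJC23}. Lemma \ref{lem-BU} is a variant of the antipodal arguments in \cite{Hwa25,CW26}.
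\end{remark}

\subsection{Outline of paper}
Section \ref{sec-model} fixes the notation, and Section \ref{sec-main} contains the statements. Theorems \ref{thm-isotopy}, \ref{thm-one}, \ref{thm-width} and \ref{thm-sharp} are proved in Sections \ref{sec-isotopy}, \ref{sec-one}, \ref{sec-width} and \ref{sec-sharp}, respectively.

\section{Definition of the mathematical model}
\label{sec-model}

Let $\sigma:\R\to\R$ be continuous, and let it act on vectors component-wise. A \emph{$\sigma$-network of width $d$} is a map
\begin{equation}\label{eq-net}
 F=A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1:\R^n\to\R^m\,,
\end{equation}
where $L\geq0$ is arbitrary, the $A_i$ are affine, and all hidden layers have dimension at most $d$. We write $\ReLU(a)=(a)_+=\max\{0,a\}$.

Let $\D^n$ be the closed unit ball in $\R^n$, and let $\cN_\sigma(n,d,m)$ be the uniform closure of the set of networks \eqref{eq-net} in $C(\D^n,\R^m)$. The \emph{minimal width} is
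\begin{equation}
 w_\sigma(n,m):=\min\{d\,|\,\cN_\sigma(n,d,m)=C(\D^n,\R^m)\}\,.
\end{equation}
By scaling and the Tietze extension theorem, this width suffices on every compact subset of $\R^n$.

For $d\geq n$, let $\cE(n,d,m)$ be the uniform closure of the set of maps $A\circ e$, where $e:\D^n\to\R^d$ is a smooth embedding and $A:\R^d\to\R^m$ is affine. Following \cite{Hwa25}, with the ball in place of the cube, we set
\begin{equation}
 w(n,m):=\min\{d\geq n\,|\,\cE(n,d,m)=C(\D^n,\R^m)\}\,.
\end{equation}

\begin{definition}\label{def-adm}
An activation $\sigma$ is admissible if it is continuous and not affine, and if there is a locally finite set $Z\subset\R$ such that the restriction of $\sigma$ to the closure of each component of $\R\setminus Z$ is $C^3$.
\end{definition}

ReLU, leaky ReLU, ELU, softplus, sigmoid, $\tanh$, softsign and hard $\tanh$ are admissible and monotone. GELU, SiLU, $\sin$ and all non-affine polynomials are admissible.

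\begin{definition}
An elementary truncation of $\R^d$ is a map
\begin{equation}\label{eq-elem}
 \tau(q)=q-(\ell(q))_+\,v\,,
\end{equation}
where $\ell:\R^d\to\R$ is affine, $v\in\R^d$, and $\nabla\ell\cdot v=1$.
\end{definition}

Thus $\tau$ fixes the half-space $\{\ell\leq0\}$, and projects its complement along $v$ onto $\{\ell=0\}$. On any compact set, $\tau$ agrees with a truncation map \eqref{eq-trunc}, and hence with a ReLU network of width $d$. To see this, let the first component of $Wq+b$ be $-\ell(q)$, and let the other rows of $W$ be a basis of $v^\perp$. As in \cite{CE23}, choose the other biases so large that the activation does not affect those components.

\begin{definition}
Let $K$ be a compact metric space, and let $e,e':K\to\R^d$ be continuous. We write $e\reach e'$ if $e'$ is a uniform limit of maps $F\circ e$, where $F:\R^d\to\R^d$ is a ReLU network of width $d$. We write $e\both e'$ if also $e'\reach e$.
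\end{definition}

The set $\{e'\,|\,e\reach e'\}$ is uniformly closed, and $\reach$ is transitive. Indeed, given $e\reach e'\reach e''$, first choose $F_2$ with $F_2\circ e'$ close to $e''$. Then choose $F_1$ with $F_1\circ e$ close to $e'$, to an accuracy determined by the Lipschitz constant of $F_2$.

\section{Statement of Main Results}
\label{sec-main}

\subsection{Isotopies from truncations}
Our first result is the geometric core of the paper.

\begin{theorem}\label{thm-isotopy}
Let $\cM$ be a compact smooth manifold, possibly with boundary, with $1\leq\dim\cM\leq d-2$. Let $e_\theta:\cM\to\R^d$, $\theta\in[0,1]$, be a smooth family of embeddings, and assume that $e_0$ has a nowhere vanishing normal vector field. Then $e_0\reach e_1$.
\end{theorem}

The assumption on the normal field holds for every embedded ball, whose normal bundle is trivial.

The construction can be pictured as follows. A half-space that barely cuts a round ball meets it in a small cap. Truncations therefore act locally on data in a thin spherical shell. Seen from outside, such data consist of overlapping sheets, like the strands of a knot diagram. The top sheet can be moved freely. To reach a lower sheet, we push the sheets above it aside, move the lower sheet, and put the others back. This takes one normal direction for the height and another for the sideways motion, which is why the codimension is at least two. By repeating these moves, we compress all of $\cM$ into a thin shell, deform it there, and expand it again.

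\subsection{Networks of width one}
The second result says that ReLU is the weakest admissible activation.

\begin{theorem}\label{thm-one}
Let $\sigma$ be admissible. On every compact interval, $\ReLU$ is a uniform limit of $\sigma$-networks of width one. Consequently, for all $n,d,m$,
\begin{equation}\label{eq-weakest}
 \cN_\ReLU(n,d,m)\subseteq\cN_\sigma(n,d,m)\,.
\end{equation}
\end{theorem}

For activations such as softplus or GELU, this follows by rescaling. For sigmoid, $\tanh$ or polynomials, we obtain ReLU from a flow that translates the line at nearly unit speed until it meets a barrier.

\subsection{Independence of the minimal width from the activation}

\begin{theorem}\label{thm-width}
Let $\sigma$ be admissible, and let $n,m\geq1$.
\begin{enumerate}
\item[(a)] If $d\geq n+2$, then $\cN_\sigma(n,d,m)\supseteq\cE(n,d,m)$, with equality if $\sigma$ is monotone.
\item[(b)] We have $w_\sigma(n,m)\leq w(n,m)$, with equality if $\sigma$ is monotone.
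\end{enumerate}
\end{theorem}

Thus the term $\alpha(\sigma)$ in \eqref{eq-hwang} can be removed, and any bound proved for one monotone admissible activation holds for all of them.

\begin{corollary}\label{cor-values}
Every admissible $\sigma$ satisfies
\begin{equation}\label{eq-upper}
 w_\sigma(n,m)\leq\min\big\{n+m\,,\,\max\{2n+1,m\}\big\}\,,
\end{equation}
and $w_\sigma(n,m)=m$ if $m\geq2n+1$. If $\sigma$ is also monotone, then
\begin{equation}
 w_\sigma(n,m)=
 \begin{cases}
 2n+1&\text{if } m=2n\,,\\
 n+m&\text{if } m\leq2\,,\text{ or if } m\leq n \text{ and } n\in\{2,3,4,7,8\}\,.
 \end{cases}
\end{equation}
\end{corollary}

To our knowledge, the best previous bounds were $m\leq w_\ReLU(n,m)\leq m+1$ for $m\geq2n+1$, even for curves in $\R^3$, and $n+1\leq w_{\tanh}(n,1)\leq n+2$.

\subsection{Failure in codimension one}

\begin{theorem}\label{thm-sharp}
For every $n\geq1$, there is a smooth embedding $\D^n\to\R^{n+1}$ that does not belong to $\cN_\ReLU(n,n+1,n+1)$.
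\end{theorem}

Leaky ReLU networks of width $n+1$ approximate every such embedding \cite{Hwa25}. Hence the dimension assumptions in Theorems \ref{thm-isotopy} and \ref{thm-width}(a) are sharp. The difference does not affect the minimal width, because for $m\geq2$, no monotone activation is universal at width $n+1$; see Lemma \ref{lem-BU}.

\section{Proof of Theorem \ref{thm-isotopy}}
\label{sec-isotopy}

We call a smooth function $\psi:\R^d\to\R$ \emph{strongly convex} if its Hessian is bounded below by a positive multiple of the identity. Then its sublevel sets are compact, and its minimum is its only critical point. Adding a sufficiently small multiple of a function in $C_c^\infty(\R^d)$ preserves strong convexity. For a vector field $V$, we write $V\psi=\nabla\psi\cdot V$.

\subsection{Retraction along a flow}

\begin{lemma}\label{lem-flow}
Let $\psi$ be strongly convex, and let $a\in\R$. Let $V$ be a smooth vector field with $V\psi=-1$, defined near a compact set $\Gamma\subset\R^d$. Let $e:K\to\R^d$ be continuous. Assume that whenever $\psi(e(p))>a$, the trajectory of $V$ from $e(p)$ stays in $\Gamma$ until it reaches $\{\psi=a\}$, and let $e'(p)$ be its point of arrival. Let $e'(p):=e(p)$ if $\psi(e(p))\leq a$. Then $e'$ is continuous, and $e\reach e'$.
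\end{lemma}

\begin{proof}
We may assume that $b:=\max\psi\circ e>a$. Then $\{\psi=a\}$ contains a non-critical point, so $a>\min\psi$. Replace $V$ by $\chi V-(1-\chi)\nabla\psi/|\nabla\psi|^2$, for a cutoff function $\chi$ equal to $1$ near $\Gamma$. Now $V$ is defined away from the minimum of $\psi$, and still $V\psi=-1$. On this domain, let $\Psi(q)$ be the point where the trajectory through $q$ meets $\{\psi=a\}$. The map $\Psi$ is smooth, and $D\Psi\,V=0$. In particular, $e'$ is continuous.

For $q_0$ in the compact shell $\{a\leq\psi\leq b\}$, define
\begin{equation}
 \ell_{q_0}(q):=\nabla\psi(q_0)\cdot(q-q_0)\,,\qquad
 \tau_{q_0}(q):=q+(\ell_{q_0}(q))_+V(q_0)\,.
\end{equation}
This is an elementary truncation, with $v=-V(q_0)$. There are constants $\kappa,C>0$ such that
\begin{equation}\label{eq-convex}
 \kappa|q-q_0|^2\leq\psi(q)-\psi(q_0)-\ell_{q_0}(q)\leq C|q-q_0|^2
 \qquad\text{if }\psi(q)\leq b\,.
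\end{equation}
Let $\eta=(b-a)/N$ for a large integer $N$. Below, $C$ denotes constants independent of $N$.

Suppose that $\psi(q_0)=c$, that $\psi(q)\leq\min\{b,c+2\eta\}$, and that $\mu:=\ell_{q_0}(q)>0$. By \eqref{eq-convex}, we have $\mu\leq2\eta$, and the segment from $q$ to $q':=\tau_{q_0}(q)$ lies within $C\sqrt\eta$ of $q_0$. On this segment, $\nabla\psi\cdot V(q_0)=-1+O(\sqrt\eta)$ and $D\Psi\,V(q_0)=O(\sqrt\eta)$. Moreover, $\ell_{q_0}(q')=0$. Hence, for small $\eta$,
\begin{equation}\label{eq-step}
 c\leq\psi(q')\leq\psi(q)-\frac\mu2\,,\quad
 |q'-q|\leq C\mu\,,\quad
 |\Psi(q')-\Psi(q)|\leq C\sqrt\eta\,\mu\,.
\end{equation}

We perform one round for each of the levels $c=b-\eta,b-2\eta,\dots,a$. In the round for $c$, we apply the maps $\tau_{q_0}$ in any order, where $q_0$ runs through a finite $\eta$-dense subset of $\{\psi=c\}$. We claim that if $\psi\leq c+2\eta$ on the data before this round, then $\psi\leq c+\eta$ after it.

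Points with $\psi\leq c$ do not move, by \eqref{eq-convex}. Any other data point starts within $C\eta$ of one of the chosen points $q_0$, as one sees by following $V$. By \eqref{eq-step}, it travels at most $C\eta$ during the round. Just after that particular $\tau_{q_0}$ is applied, the point satisfies $\ell_{q_0}\leq0$, so that $\psi\leq c+C\eta^2\leq c+\eta$ by \eqref{eq-convex}. Since $\psi$ never increases, the claim follows. It provides the hypothesis for the next round.

Finally, consider a point that starts in $\{\psi>a\}$. By \eqref{eq-step}, the sum of all its values of $\mu$ is at most $2(b-a)$, so its image under $\Psi$ changes by at most $C\sqrt\eta$ in total. It ends in $\{a\leq\psi\leq a+\eta\}$, where $|q-\Psi(q)|\leq C\eta$. The composition of all rounds with $e$ therefore differs from $e'$ by at most $C\sqrt\eta$.
\end{proof}

\subsection{Moving a single sheet}
Lemma \ref{lem-flow} only lowers $\psi$. We can raise it by alternating between two slightly tilted convex functions.

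\begin{lemma}\label{lem-sheet}
Let $\psi$ be strongly convex. Let $U\subset\R^d$ be open, and let
\begin{equation}
 (y,s,r):U\to Y\times I\times(-1,1)
\end{equation}
be a diffeomorphism with $r=\psi|_U$, where $Y\subset\R^{d-2}$ is open and $I$ is an open interval. Let $e,e':K\to\R^d$ be continuous, and assume:
\begin{enumerate}
\item[(i)] The sets $\{\psi\circ e>0\}$ and $\{\psi\circ e'>0\}$ are the same set $E$, and $e=e'$ outside $E$.
\item[(ii)] Both maps send $\overline E$ into $U$, and on $\overline E$, the maps $y\circ e$ and $y\circ e'$ are equal and injective.
\end{enumerate}
Then $e\both e'$.
\end{lemma}

\begin{proof}
By symmetry, it suffices to prove $e\reach e'$, and we may assume $E\neq\emptyset$. Identify $\overline E$ with the compact set $Y_0:=y(e(\overline E))$. On it,
\begin{equation}
 e=(y,s_0(y),r_0(y))\,,\qquad e'=(y,s_1(y),r_1(y))\,,
\end{equation}
with continuous $s_i$ and $r_i\geq0$, and the two maps agree where $r_0=0$. Fix a compact interval $I_0\subset I$ whose interior contains all values of $s_0,s_1$, and a compact interval $J_0\subset(-1,1)$ whose interior contains $0$ and all values of $r_0,r_1$. Let $\Gamma:=Y_0\times I_0\times J_0$. Let $\eps>0$ be so small that the closed $4\eps$-neighborhoods of these values lie in $I_0$ and $J_0$, respectively.

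By compactness, there is $\gamma\in(0,\eps)$ such that
\begin{equation}\label{eq-rim}
 r_0(y)\leq2\gamma\quad\Longrightarrow\quad|s_0(y)-s_1(y)|\leq\eps\;\text{ and }\;r_1(y)\leq\eps\,.
\end{equation}
Choose a smooth $\bar s:Y\to\R$ with $|\bar s-s_1|\leq\eps$ on $Y_0$, and $\xi\in C_c^\infty(U)$ with $\xi=s-\bar s(y)$ near $\Gamma$. Choose $\lambda>0$ so small that both functions $\psi\pm\lambda\xi$ are strongly convex, and
\begin{equation}
 \lambda\sup|\xi|\leq\gamma\,,\qquad\eta:=\lambda\eps\leq\gamma/6\,.
\end{equation}
For $k=1,\dots,N$, set
\begin{equation}
 \psi_k:=\psi-(-1)^k\lambda\xi\,,\qquad c_k:=\gamma+(k-1)\eta\,,
\end{equation}
where $N$ is such that $c_N\geq\max r_1$. Let $\chi_k:Y\to[0,1]$ be smooth, equal to $1$ on $\{r_1\geq c_k+2\eps\}$, and equal to $0$ on $\{r_1\leq c_k+\eps\}$. Also, set $\psi_0:=\psi$, $c_0:=\gamma$ and $\chi_0:=1$.

Near $\Gamma$, the functions $(y,\xi,\psi_k)$ are coordinates. For a large constant $\Lambda$, we define the vector field $V_k$ there by
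\begin{equation}
 V_ky=0\,,\qquad V_k\psi_k=-1\,,\qquad
 V_k\xi=\Lambda\chi_k(y)\big((-1)^k2\eps-\xi\big)\,.
\end{equation}
For $k=0,1,\dots,N$ in turn, we use Lemma \ref{lem-flow} to retract the data along $V_k$ into $\{\psi_k\leq c_k\}$. We call this pass $k$, and verify below that the trajectories stay in $\Gamma$. Points outside $E$ satisfy $\psi_k\leq\gamma\leq c_k$, and never move. The coordinate $y$ is preserved.

\emph{Pass $0$.} Here $r$ decreases to $\gamma$, and $s$ moves monotonically towards $\bar s+2\eps$, so the trajectories stay in $\Gamma$. Points with $r_0>2\gamma$ flow for a time at least $\gamma$. For large $\Lambda$, they end with $r=\gamma$ and $\eps\leq\xi\leq3\eps$. The other points start with $|\xi|\leq2\eps$, by \eqref{eq-rim}, and keep this property. After pass $0$, all points of $\overline E$ thus satisfy
\begin{equation}\label{eq-inv}
 |\xi|\leq3\eps\,,\qquad0\leq r\leq\max\{\gamma,r_1(y)\}\,.
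\end{equation}

\emph{Later passes preserve \eqref{eq-inv}.} During pass $k\geq1$, the bound on $\xi$ is preserved by the form of $V_k\xi$. Hence $|s-s_1|\leq4\eps$ and $|r-\psi_k|\leq3\eta$. Along a trajectory, $r$ therefore stays above $c_k-3\eta\geq0$, and exceeds its initial value by at most $6\eta\leq\eps$. So the trajectory stays in $\Gamma$, and it ends with
\begin{equation}\label{eq-land}
 |r-c_k|\leq3\eta\,.
\end{equation}
If $\chi_k(y)=0$, then $\xi$ is constant and $r$ decreases. If $\chi_k(y)>0$, then $c_k<r_1(y)-\eps$, and \eqref{eq-land} gives $r\leq r_1(y)$.

\emph{The points rise to their target heights.} Fix $y$ with $r_1(y)\geq3\eps$. Then $r_0(y)>2\gamma$, by \eqref{eq-rim}. Let $j$ be the largest index with $r_1(y)\geq c_j+2\eps$; we have $1\leq j<N$. We claim that for $1\leq k\leq j+1$, just before pass $k$,
\begin{equation}\label{eq-ready}
 r\geq c_k\,,\qquad(-1)^{k-1}\xi\geq\eps\,.
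\end{equation}
We have seen this for $k=1$. If it holds for some $k\leq j$, then $\psi_k\geq c_k+\eta$, and the point flows for a time at least $\eta$, with $\chi_k(y)=1$. Provided that $5\exp(-\Lambda\eta)\leq1$, it arrives with $(-1)^k\xi\geq\eps$. Then $r=c_k+(-1)^k\lambda\xi\geq c_{k+1}$, which proves the claim. By \eqref{eq-land}, the remaining passes keep $r\geq c_{j+1}-3\eta\geq r_1(y)-3\eps$.

After pass $N$, every point of $\overline E$ therefore lies in $\Gamma$ and satisfies $|s-s_1|\leq4\eps$ and $|r-r_1|\leq3\eps$. The compact set $\Gamma$ does not depend on $\eps$. Letting $\eps\to0$, we obtain $e\reach e'$.
\end{proof}

\subsection{Adapted coordinates}
Until further notice, we fix an embedding $e:\cM\to\R^d$ with a nowhere vanishing normal field, where $\dim\cM\leq d-2$.

\begin{lemma}\label{lem-chart}
There are a point $o\in\R^d$, an open set $\Omega\supset e(\cM)$, and a diffeomorphism $(x,t):\Omega\to\R^{d-1}\times(0,\infty)$ such that $t$ is the restriction of $\phi(q):=|q-o|^2$, the map $\iota_0:=x\circ e$ is an immersion, and $h_0:=t\circ e>2$.
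\end{lemma}

\begin{proof}
By Sard's theorem, we can choose $o$ far from $e(\cM)$, and such that it is a regular value of the map $(p,v)\mapsto e(p)+v$ on the normal bundle. Then $\phi>2$ on $e(\cM)$, and the tangential part $\nabla^{\rm tan}\phi$ of $\nabla\phi$ vanishes at only finitely many points of $e(\cM)$. At these points, $\nabla\phi$ is a nonzero normal vector.

Let $X_0$ be a smooth unit normal field. The normal bundle has rank $k\geq2$, so $SO(k)$ is connected and acts transitively on the unit sphere. By rotating $X_0$ in local trivializations, we may thus assume that $X_0\phi>0$ at those finitely many points. For large $\Lambda$, the field
\begin{equation}
 X:=X_0+\Lambda\nabla^{\rm tan}\phi
\end{equation}
then satisfies $X\phi>0$ on all of $e(\cM)$, and it is nowhere tangent to $e(\cM)$.

Extend $X$ to a neighborhood, patch it with $\nabla\phi$ using a cutoff function, and normalize it. We obtain a field on $\R^d\setminus\{o\}$ with $X\phi=1$. Its flow defines a diffeomorphism $\R^d\setminus\{o\}\to S^{d-1}\times(0,\infty)$ with second component $\phi$, and whose first component is constant on trajectories. The projection of $e(\cM)$ to $S^{d-1}$ omits a point, since $\dim\cM<d-1$. Stereographic projection from that point gives $x$. The kernel of $Dx$ is spanned by $X$, so $\iota_0$ is an immersion.
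\end{proof}

From now on, we write a map $\cM\to\Omega$ as a pair $(\iota,h)$ in the coordinates $(x,t)$. Fix $R,T$ with $|\iota_0|<R$ and $h_0<T$. For a unit vector $\nu\in\R^{d-1}$, let $\pi_\nu$ be the orthogonal projection onto $\nu^\perp\cong\R^{d-2}$.

Let $p\in\cM$ and $x_p:=\iota_0(p)$, and let $B(\rho)$ be the closed ball of radius $\rho$ about $x_p$. The fiber $\iota_0^{-1}(x_p)$ is finite, and $h_0$ is injective on it. List it as $p_1,\dots,p_k$ in order of decreasing $h_0$, and let $j$ be the index with $p_j=p$. Since $\dim\cM<d-1$, we can choose unit vectors $\nu_i\perp D\iota_0(T_{p_i}\cM)$. We can also choose a basis $\beta_1,\dots,\beta_{d-1}$ of $\R^{d-1}$ consisting of unit vectors that do not lie in $D\iota_0(T_p\cM)$.

There are disjoint compact neighborhoods $P_i$ of the $p_i$, radii $\rho_i=10^{-i}\rho_0$ with $0<\rho_0<1$, and a compact neighborhood $G\subset P_j$ of $p$, such that $(\iota,h)=(\iota_0,h_0)$ satisfies:
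\begin{enumerate}
\item[(L1)] $\min_{P_i}h>\max_{P_{i+1}}h$ for $1\leq i<k$.
\item[(L2)] Each $\pi_{\nu_i}\circ\iota$ embeds $P_i$, and each $\pi_{\beta_l}\circ\iota$ embeds $P_j$.
\item[(L3)] $\iota^{-1}(B(\rho_0))\subset\bigcup_i{\rm int}\,P_i$.
\item[(L4)] $|(\iota-x_p)\cdot\nu_i|<\rho_k$ on $P_i\cap\iota^{-1}(B(\rho_0))$, for each $i$.
\item[(L5)] $\iota(G)\subset{\rm int}\,B(\rho_j)$.
\end{enumerate}
Indeed, (L1) and (L2) hold if the $P_i$ are small coordinate balls or half-balls. Then (L3) and (L4) hold for small $\rho_0$, because the left hand side of (L4) is $O(\rho_0^2)$. We choose $G$ last. We refer to the $P_i$ as sheets.

Choose finitely many points $p$ such that the interiors of the corresponding sets $G$ cover $\cM$. Let $\cO_1$ be the set of $\iota\in C^1(\cM,\R^{d-1})$ with $|\iota|<R$ that satisfy (L2)--(L5) for all chosen points. It is open in $C^1$. Let $\cA$ be the set of continuous $h:\cM\to(2,T)$ that satisfy (L1) for all chosen points. It is open and convex in $C(\cM)$.

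Let $\zeta\in C_c^\infty(\Omega)$ be equal to $1$ on $\{|x|\leq2R+2\,,\,1\leq t\leq T+2\}$. For each chosen point and each $i=1,\dots,k$, fix a smooth $u_i:\R^{d-1}\to[0,1]$ with
\begin{equation}
 u_i=0\;\text{ on }B(6\rho_i)\,,\qquad u_i=1\;\text{ outside }B(\rho_{i-1})\,.
\end{equation}
Fix $\delta\in(0,1)$ so small that the finitely many functions $\phi-\delta\,\zeta\,u_i(x)$ are strongly convex on $\R^d$. This is the thickness of the shell. It does not depend on the maps $(\iota,h)$ or on the level $c$ considered below.

\subsection{Moving a hidden sheet}
For $c\in[2,T]$, we say that $(\iota,h)$ and $(\iota',h')$ are \emph{$c$-compatible} if $h,h'\leq c+\delta$ on $\cM$, and if $h,h'>c$ at every point where the two pairs differ.

\begin{lemma}\label{lem-hidden}
Let $(\iota,h),(\iota',h')\in\cO_1\times\cA$ be $c$-compatible. Assume that for one of the chosen points and one index $l$, the two pairs agree outside $G$, and $\iota'-\iota$ takes values in $\R\beta_l$. Then $(\iota,h)\both(\iota',h')$.
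\end{lemma}

\begin{proof}
We may assume that the pairs differ somewhere. Then $h>c$ at some point of $P_j$, so $h>c$ on $P_1,\dots,P_{j-1}$ by (L1).

We first describe how the upper sheets are pushed aside. For $i<j$, let $\omega_i:\R^{d-1}\to[0,1]$ be continuous, equal to $1$ on $B(2\rho_i)$, and equal to $0$ outside $B(3\rho_i)$. Set $\iota^{(0)}:=\iota$, and
\begin{equation}
 \iota^{(i)}:=\iota+3\rho_i\,\omega_i(\iota)\,\nu_i\;\text{ on }P_i\,,\qquad
 \iota^{(i)}:=\iota^{(i-1)}\;\text{ outside }P_i\,.
\end{equation}
These maps are continuous by (L3), and $|\iota^{(i)}|<R+1$. A point that is shifted lies in $B(6\rho_i)$ both before and after the shift. Moreover,
\begin{equation}\label{eq-clear}
 \iota^{(i)}(P_i)\cap B(\rho_i)=\emptyset\,.
\end{equation}
Indeed, suppose that $x\in\iota(P_i)$ is sent to $x'\in B(\rho_i)$. Then $x\in B(3\rho_i)$, so $|(x-x_p)\cdot\nu_i|<\rho_i$ by (L4). Also $|\pi_{\nu_i}(x-x_p)|\leq\rho_i$, so $x\in B(2\rho_i)$. But then $(x'-x_p)\cdot\nu_i>2\rho_i$, a contradiction.

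For $i\leq j$, define
\begin{equation}
 c_i:=\max\big\{c\,,\,\max_{P_{i+1}}h\big\}\,,\qquad
 \psi_i:=\phi-c_i-\delta\,\zeta\,u_i(x)\,,
\end{equation}
with $c_i:=c$ if $i=k$. The function $\psi_i$ is strongly convex, and equals $t-c_i-\delta u_i(x)$ at all data points under consideration. We claim that
\begin{equation}\label{eq-exposed}
 \psi_i\circ(\iota^{(i-1)},h)\leq0\qquad\text{on }\cM\setminus P_i\,.
\end{equation}
On the lower sheets $P_{i+1},\dots,P_k$, this holds because $h\leq c_i$. All other points of $\cM\setminus P_i$ are mapped by $\iota^{(i-1)}$ outside $B(\rho_{i-1})$, by \eqref{eq-clear} and (L3). For them, $u_i=1$ and $h\leq c+\delta\leq c_i+\delta$.

For any unit vector $\nu$, the functions $y=\pi_\nu x$, $s=x\cdot\nu$ and $r=t-c_i-\delta u_i(x)$ are coordinates on
\begin{equation}
 U:=\{|y|<R+1\,,\;|s|<R+1\,,\;|r|<1\}\subset\{\zeta=1\}\,,
\end{equation}
of the kind required in Lemma \ref{lem-sheet} for $\psi_i$. All data points with $\psi_i\geq0$ lie in $U$, since they satisfy $\psi_i\leq\delta$.

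Let $i<j$ and $\nu=\nu_i$. Wherever $(\iota^{(i-1)},h)$ and $(\iota^{(i)},h)$ differ, $\psi_i$ has the value $h-c_i>0$ for both. This gives hypothesis (i) of Lemma \ref{lem-sheet}. By \eqref{eq-exposed}, we have $\overline E\subset P_i$, so hypothesis (ii) follows from (L2). Applying that lemma for $i=1,\dots,j-1$, and arguing in the same way for the primed pair, we get
\begin{equation}
 (\iota,h)\both(\iota^{(j-1)},h)\,,\qquad
 (\iota',h')\both({\iota'}^{(j-1)},h')\,.
\end{equation}

The two pairs on the right differ only at points of $G$. At such a point, $u_j=0$ for both by (L5). Furthermore, $h,h'>c_j$ there, by compatibility and (L1), since $h=h'$ outside $P_j$. By \eqref{eq-exposed} and (L2), Lemma \ref{lem-sheet} applies once more, now with $\psi_j$ and $\nu=\beta_l$. This completes the proof.
\end{proof}

\begin{lemma}\label{lem-shell}
There is an open $C^1$-ball $\cO\subset\cO_1$ about $\iota_0$ such that for every $c\in[2,T]$, any two $c$-compatible pairs in $\cO\times\cA$ are related by $\both$.
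\end{lemma}

\begin{proof}
Index the chosen points by $a$, and let $\chi_a$ be a smooth partition of unity with $\chi_a$ supported in $G_a$. Given two pairs, expand
\begin{equation}
 \chi_a\,(\iota'-\iota)=\sum_{l=1}^{d-1}f_{a,l}\,\beta_{a,l}\,,\qquad
 \|f_{a,l}\|_{C^1}\leq C\|\iota'-\iota\|_{C^1}\,.
\end{equation}
We pass from $(\iota,h)$ to $(\iota',h')$ by adding the increments
\begin{equation}
 \Big(f_{a,l}\,\beta_{a,l}\,,\,\frac{\chi_a\,(h'-h)}{d-1}\Big)
\end{equation}
one at a time. If $\cO$ is small enough, the first components of all intermediate pairs lie in $\cO_1$.

The second components lie pointwise between $h$ and $h'$. To keep them in $\cA$, we first subdivide the segment from $(\iota,h)$ to $(\iota',h')$, and treat each piece separately. This segment lies in $\cO\times\cA$, any two of its points are $c$-compatible, and its second components have a positive distance from the complement of $\cA$. Hence a sufficiently fine subdivision works.

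The increments vanish where the original pairs agree, so consecutive intermediate pairs are $c$-compatible. Lemma \ref{lem-hidden} applies to each step.
\end{proof}

\subsection{Conclusion of the proof}
For $h\in\cA$ and $c\in[2,T]$, we compress the part above the level $c$ by setting
\begin{equation}
 h^c:=\min\{h,c\}+\frac{\delta}{2T}(h-c)_+\,.
\end{equation}
This is a strictly increasing function of $h$, with values in $(2,T)$, so $h^c\in\cA$. Moreover, $h^T=h$ and $h^c\leq c+\delta/2$.

Let $\iota\in\cO$. If $c\leq c'\leq\min\{T,c+\delta/2\}$, then $(\iota,h^c)$ and $(\iota,h^{c'})$ are $c$-compatible: the heights agree where $h\leq c$, and both lie in $(c,c+\delta]$ elsewhere. Let $c_*:=2$. Finitely many applications of Lemma \ref{lem-shell} give $(\iota,h)\both(\iota,h^{c_*})$. All heights of the form $h^{c_*}$ take values in $(c_*,c_*+\delta]$, so any two fully compressed pairs are $c_*$-compatible. It follows that \emph{any} two elements of $\cO\times\cA$ are related by $\both$. In particular,
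\begin{equation}\label{eq-local}
 e\both e'\qquad\text{for all }e'\text{ sufficiently }C^1\text{-close to }e\,.
\end{equation}

Now consider the family $e_\theta$. Its normal bundles form a vector bundle over $\cM\times[0,1]$, so they are mutually isomorphic. Thus every $e_\theta$ has a nowhere vanishing normal field, and satisfies \eqref{eq-local}. The classes of the equivalence relation $e_\theta\both e_{\theta'}$ on $[0,1]$ are therefore open. Since $[0,1]$ is connected, $e_0\both e_1$.
\qed

\section{Proof of Theorem \ref{thm-one}}
\label{sec-one}

Let $\cS$ be the class of functions, each defined on an interval, that are uniform limits of $\sigma$-networks of width one on every compact subinterval. It contains the affine maps. It is closed under locally uniform limits, and under composition where this is defined. By translation, $\ReLU\in\cS$ will follow once we show that
\begin{equation}\label{eq-goal}
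 x\mapsto(x-c)_+\quad\text{belongs to $\cS$ on }(0,\infty)\,,\text{ for every }c>0\,.
\end{equation}

\emph{Case 1: the one-sided derivatives of $\sigma$ differ at some point $a$.} As $\lambda\to0^+$, the functions $(\sigma(a+\lambda x)-\sigma(a))/\lambda$ converge locally uniformly to a function with two different slopes. After a reflection and a scaling, we obtain $g\in\cS$ with
\begin{equation}
 g(x)=x\;\text{ for }x\geq0\,,\qquad g(x)=\alpha x\;\text{ for }x\leq0\,,\qquad-1\leq\alpha<1\,.
\end{equation}
If $\alpha\geq0$, the iterates of $g$ converge to $\ReLU$. If $\alpha<0$, let $h=c/N$. The map $x\mapsto g(x-h)$ translates $[h,\infty)$ by $-h$, and maps $[0,h]$ into itself. Its $N$-th iterate is therefore within $h$ of $(x-c)_+$ on $[0,\infty)$, which proves \eqref{eq-goal}.

\emph{Case 2: $\sigma$ is $C^1$.} We use the following consequence of the convergence of Euler's method. Let $v$ be a locally Lipschitz function on an open interval, whose forward flow exists in that interval for all times. Suppose that on each compact subinterval, $\cS$ contains functions
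\begin{equation}\label{eq-euler}
 x+h\,v(x)+o(h)\qquad(h\to0^+)\,,
\end{equation}
with a uniform error. Then the time-$c$ flow of $v$ belongs to $\cS$, for every $c>0$.

Let $J$ be a component of $\{\sigma'\neq0\}$, and let $u:=|\sigma'|^{-1/2}$ on $J$. The function $u$ is not concave. Indeed, if $J$ has a finite endpoint, then $u\to+\infty$ there. If $J=\R$, then a positive concave $u$ would be constant, and $\sigma$ would be affine. On $J\setminus Z$, with $Z$ as in Definition \ref{def-adm}, we have
\begin{equation}
 u'=-\tfrac12Hu\,,\qquad u''=-\tfrac12Su\,,\qquad\text{where}\quad
 H:=\frac{\sigma''}{\sigma'}\,,\quad S:=H'-\tfrac12H^2\,.
\end{equation}
Here $S$ is the Schwarzian derivative of $\sigma$.

We first produce M\"obius maps. Since $u$ is not constant, $H(a)\neq0$ for some $a\in J\setminus Z$, and
\begin{equation}
 \frac{\sigma(a+\lambda x)-\sigma(a)}{\lambda\sigma'(a)}=x+\tfrac12\lambda H(a)x^2+O(\lambda^2)\,.
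\end{equation}
With $\lambda=-2h/H(a)$, this is \eqref{eq-euler} for $v(x)=-x^2$ on $(0,\infty)$. Hence $x/(1+cx)$ belongs to $\cS$, and so does its affine image $1/(x+c^{-1})$. Letting $c\to\infty$, we obtain $1/x$ on $(0,\infty)$. Therefore $\cS$ contains every real M\"obius map, on any interval that does not contain its pole.

Since $u$ is continuous, piecewise $C^2$ and not concave, there is a point $a\in J$ such that
\begin{equation}
 \text{(A)}\;\;a\notin Z\text{ and }S(a)<0\,,\qquad\text{or}\qquad
 \text{(B)}\;\;a\in Z\text{ and }H(a-)>H(a+)\,.
\end{equation}
Choose a M\"obius map $\mu$ such that $g(x):=\mu(\sigma(a+x))$ satisfies $g(0)=0$, $g'(0)=1$ and $g''(0+)=0$. Then $g\in\cS$ near $0$. Composition with $\mu$ changes neither the Schwarzian derivative nor the jump of $H$. Let $\eps\in(0,1)$.

In case (A), we have $g(x)=x-\kappa x^3+o(x^3)$, with $\kappa=-S(a)/6>0$. Thus, on compact subsets of $(0,\infty)$,
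\begin{equation}
 \frac{\lambda}{g(\lambda/x)}=x+\frac{\kappa\lambda^2}{x}+o(\lambda^2)\,.
\end{equation}
Taking $\kappa\lambda^2=\eps h$ and subtracting $h$, we obtain \eqref{eq-euler} for $v(x)=\eps/x-1$. The flow of $v$ preserves $(0,\infty)$. Moreover, $v>-1$, and $v\leq-1+\sqrt\eps$ on $[\sqrt\eps,\infty)$. The time-$c$ flow therefore lies between $(x-c)_+$ and $\max\{\sqrt\eps\,,\,x-c+c\sqrt\eps\}$. Letting $\eps\to0$ gives \eqref{eq-goal}.

In case (B), we have $g(x)=x+\kappa\,(-x)_+^2+o(x^2)$, with $\kappa=(H(a-)-H(a+))/2>0$. Thus, as $\lambda\to0^+$,
\begin{equation}
 g(\lambda x)/\lambda=x+\kappa\lambda\,(-x)_+^2+o(\lambda)\,.
\end{equation}
Taking $\kappa\lambda=h/\eps^2$ and subtracting $h$, we obtain \eqref{eq-euler} for $v(x)=(-x)_+^2/\eps^2-1$ on $\R$. Since $v=-1$ on $[0,\infty)$ and $v(-\eps)=0$, the time-$c$ flow is within $\eps$ of $(x-c)_+$ for $x>0$. This again gives \eqref{eq-goal}.

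To deduce \eqref{eq-weakest}, take a ReLU network, and replace each of its activations by the same width-one approximation of $\ReLU$ on a sufficiently large interval. The result is a $\sigma$-network of the same width, and it converges to the given network uniformly on $\D^n$ as the approximation improves.
\qed

\section{Proof of Theorem \ref{thm-width}}
\label{sec-width}

\subsection{Proof of part (a)}
Let $d\geq n+2$, and let $e:\D^n\to\R^d$ be a smooth embedding. The maps
\begin{equation}
 e_\theta(p):=e(0)+\frac{e(\theta p)-e(0)}{\theta}\,,\qquad e_0(p):=e(0)+De(0)p\,,
\end{equation}
form a smooth family of embeddings with $e_1=e$. The embedding $e_0$ is affine, and has a constant unit normal field. By Theorem \ref{thm-isotopy}, $e$ is a uniform limit of ReLU networks of width $d$. Together with Theorem \ref{thm-one}, this gives
\begin{equation}
 \cE(n,d,m)\subseteq\cN_\ReLU(n,d,m)\subseteq\cN_\sigma(n,d,m)\,.
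\end{equation}

Conversely, for every continuous monotone $\sigma$,
\begin{equation}\label{eq-converse}
 \cN_\sigma(n,d,m)\subseteq\cE(n,d,m)\qquad\text{for all }d\geq n\,.
\end{equation}
We recall the argument from \cite{Joh19,Hwa25}. Affine maps clearly belong to $\cE(n,d,m)$. Given \eqref{eq-net} with $L\geq1$, pad all hidden layers to dimension $d$. Perturb $A_1$ to be injective, and $A_2,\dots,A_L$ to be invertible. Replace $\sigma$ by a mollification plus a small linear term, so that its derivative never vanishes. These changes are arbitrarily small on $\D^n$, and afterwards, the map to the last hidden layer is a smooth embedding.

\subsection{Proof of part (b)}
We need to know that part (a) applies at $d=w(n,m)$ when $m\geq2$.

\begin{lemma}\label{lem-BU}
We have $w(n,1)=n+1$, and $w(n,m)\geq n+2$ for all $m\geq2$.
\end{lemma}

\begin{proof}
Graphs of smooth maps are embeddings, so $w(n,m)\leq n+m$. An embedding $\D^n\to\R^n$ maps the interior to an open set. Hence every function in $\cE(n,n,1)$ attains its maximum on $\partial\D^n$, and $w(n,1)=n+1$. It remains to find a continuous map into $\R^2=\C$ that is not in $\cE(n,n+1,2)$. By scaling, we may work on the ball of radius $2$.

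Let $k=\lceil n/2\rceil$. We identify $\R^n$ with $\C^k$ if $n$ is even, and with $\{z\in\C^k\,|\,z_k\in\R\}$ if $n$ is odd. Set
\begin{equation}
 f(z):=\sum_{j=1}^kz_j^2\;\;\text{ ($n$ even)}\,,\qquad
 f(z):=\sum_{j=1}^kz_j^2+i(|z|^2-1)z_k\;\;\text{ ($n$ odd)}\,.
\end{equation}
For $\theta\in S^{n-1}$ and $\zeta\in\C$, write $\zeta\bar\theta=b+(0,\dots,0,ia)$ with $b\in\R^n$ and $a\in\R$, where $a=0$ if $n$ is even. Let
\begin{equation}
 z^\pm:=b\pm(1+a)\theta\in\R^n\,.
\end{equation}
For $|\zeta|\leq1/2$, these are distinct points of the ball of radius $2$. They are interchanged under $(\theta,\zeta)\mapsto(-\theta,-\zeta)$. We have $|z^\pm|^2-1=2a\pm2\,b\cdot\theta+O(|\zeta|^2)$, where $b\cdot\theta$ is the real inner product. Therefore, in both cases and uniformly in $\theta$,
\begin{equation}
 f(z^+)-f(z^-)=4\Big(\sum_jb_j\theta_j+ia\theta_k\Big)+O(|\zeta|^2)=4\zeta+O(|\zeta|^2)\,.
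\end{equation}
Fix $\rho\in(0,1/2]$ such that the error term is at most $\rho$ for $|\zeta|=\rho$.

Suppose that $|A\circ e-f|<\rho$ for an embedding $e$ into $\R^{n+1}$ and an affine map $A$. After perturbing $A$ to be surjective and changing coordinates, we may assume that $A$ is the projection $\C\times\R^{n-1}\to\C$. The map
\begin{equation}
 \Phi(\theta,\zeta):=e(z^+)-e(z^-)
\end{equation}
is odd and nowhere zero on $S^{n-1}\times\{|\zeta|\leq\rho\}$, and $|A\Phi-4\zeta|\leq3\rho$ for $|\zeta|=\rho$. Extend it to $\D^n\times\{|\zeta|=\rho\}$ by
\begin{equation}
 \Phi(s\theta,\zeta):=s\,\Phi(\theta,\zeta)+(1-s)(4\zeta,0)\,,\qquad0\leq s\leq1\,.
\end{equation}
The extension is odd, and satisfies $|A\Phi|\geq\rho$ on this set. We have thus constructed a nowhere vanishing odd map from $\partial(\D^n\times\{|\zeta|\leq\rho\})\cong S^{n+1}$ to $\R^{n+1}$. This contradicts the Borsuk--Ulam theorem.
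\end{proof}

If $m\geq2$, part (a) at $d=w(n,m)$ gives $w_\sigma(n,m)\leq w(n,m)$. If $m=1$, then $w_\ReLU(n,1)\leq n+1$ by \cite[Theorem 1]{HS17}, and Theorem \ref{thm-one} gives $w_\sigma(n,1)\leq n+1=w(n,1)$. If $\sigma$ is monotone, then \eqref{eq-converse} at $d=w(n,m)-1\geq n$ gives the reverse inequality.
\qed

\subsection{Proof of Corollary \ref{cor-values}}
We have seen that $w(n,m)\leq n+m$. By Whitney's theorem, smooth embeddings are dense in $C(\D^n,\R^d)$ for $d\geq2n+1$, see \cite[Chapter 2]{Hir76}. Hence $w(n,m)\leq\max\{2n+1,m\}$, as noted in \cite{Hwa25}, and \eqref{eq-upper} follows from Theorem \ref{thm-width}.

A network of width less than $m$ is affine, or has its image in an affine hyperplane. Each of these conditions is preserved under uniform limits, and some continuous maps satisfy neither. Thus $w_\sigma(n,m)\geq m$. For monotone $\sigma$, we have $w_\sigma=w=w_\ReLU$, and the remaining lower bounds are \eqref{eq-kmp}, Lemma \ref{lem-BU} and \eqref{eq-cw}.
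\qed

\section{Proof of Theorem \ref{thm-sharp}}
\label{sec-sharp}

Let $d=n+1$, let $\cB$ be the open unit ball in $\R^d$, and let $D:=\frac12\D^n$. Fix distinct points $p_0,\dots,p_d\in\D^n\setminus D$. For a continuous map $g:\D^n\to\R^d$, we close up $g|_D$ by the straight cone over $g|_{\partial D}$ with vertex $0$. This defines a map $\Sigma[g]:S^n\to\R^d$. Consider the following properties:
\begin{enumerate}
\item[(P1)] $g(\partial D)\subset\cB$.
\item[(P2)] No $g(p_i)$ lies in the image of $\Sigma[g]$, and $\Sigma[g]$ has a nonzero winding number about each of them.
\item[(P3)] The convex hull of $g(p_0),\dots,g(p_d)$ contains $\overline\cB$ in its interior.
\end{enumerate}
They define an open subset of $C(\D^n,\R^d)$. We show that it contains an embedding, but no ReLU network of width $d$.

Let $e(p):=(p,2-8|p|^2)$. Then $e(\partial D)\subset\cB$, and $\Sigma[e]$ parametrizes the boundary of a convex body $Q$ whose interior is not contained in $\overline\cB$. Recall that in a connected open subset of $\R^d$, with $d\geq2$, compactly supported diffeomorphisms act transitively on tuples of distinct points. Choose such a diffeomorphism $\Phi_1$ of $\R^d\setminus e(D)$ that moves all $e(p_i)$ into ${\rm int}\,Q\setminus\overline\cB$. Then choose such a diffeomorphism $\Phi_2$ of $\R^d\setminus\overline\cB$ that moves the resulting points to the vertices of a simplex containing $\overline\cB$ in its interior. Extend both by the identity. The embedding $g=\Phi_2\circ\Phi_1\circ e$ satisfies $\Sigma[g]=\Phi_2\circ\Sigma[e]$, and has the properties (P1)--(P3).

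Next, let $\tau$ be an elementary truncation \eqref{eq-elem}. We claim that if $\tau\circ g$ satisfies (P1)--(P3), then so does $g$.

The image of $\tau$ is $\{\ell\leq0\}$, so (P3) for $\tau\circ g$ implies $\overline\cB\subset\{\ell<0\}$. Every point moved by $\tau$ lands in $\{\ell=0\}$. Hence $g=\tau\circ g$ on $\partial D$. This gives (P1) for $g$, and also $\Sigma[\tau\circ g]=\tau\circ\Sigma[g]$. In particular, no $g(p_i)$ lies in the image of $\Sigma[g]$.

The maps $\tau_\lambda(q):=q-\lambda(\ell(q))_+v$ are injective for $0\leq\lambda<1$. Therefore $\tau_\lambda(g(p_i))$ avoids the image of $\tau_\lambda\circ\Sigma[g]$ for all $\lambda\in[0,1]$. Homotopy invariance of the winding number gives (P2) for $g$.

Suppose that $\ell(g(p_i))>0$ for some $i$. By (P2), the ray $g(p_i)+[0,\infty)v$ meets the image of $\Sigma[g]$. But $\tau$ is constant on this ray, which contradicts (P2) for $\tau\circ g$. So $\tau$ fixes all $g(p_i)$, and $g$ satisfies (P3). This proves the claim.

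Finally, suppose that a ReLU network of width $d$ satisfies (P1)--(P3). After padding and a small perturbation, we may assume that all affine maps in \eqref{eq-net} after the first one are invertible maps of $\R^d$. The component-wise ReLU is a composition of $d$ elementary truncations, and an affine conjugate of an elementary truncation is again one. The network can therefore be written as $\tau_N\circ\cdots\circ\tau_1\circ g_0$, with elementary truncations $\tau_i$ and an affine map $g_0:\R^n\to\R^d$. By the claim, $g_0$ satisfies (P3). This is impossible, because its image lies in a hyperplane.
\qed

\end{document}
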